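\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\hel}{\mathrm{hel}}
\newcommand{\Error}{\mathsf{Error}}
\newcommand{\Cost}{\mathsf{Cost}}
\newcommand{\Risk}{\mathsf{Risk}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cmax}{c_{\max}}
\newcommand{\cmin}{c_{\min}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\takeaway}[2]{\begin{center}\fbox{\parbox{0.95\linewidth}{\textbf{Takeaways: #1.} #2}}\end{center}}

\title{Cost-Optimal AI Model Evaluation\\ over All Adaptive Annotation Procedures}
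\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Evaluating a generative model involves dividing a budget among raters of different price and quality. Angelopoulos et al.\ (2025) found the best fixed labeling probabilities for one weak rater and one estimator, given the data distribution. Later work admits several raters but still prescribes the pattern of queries. We determine the optimal error when raters may be consulted in any adaptive order and their answers combined in any way. At budget $B$ it is $V(P)/B$ to first order, where $\sqrt{V(P)}$ is the value of a convex program with a Bellman constraint. The lower bound holds at every budget for unbiased procedures, and in the local asymptotic minimax sense for all procedures. For bounded strong ratings, a single procedure attains $V(P)$ for every distribution $P$ without knowing it, is exactly unbiased, and never overspends. When an example has $M$ possible values, its excess error is $O(M^{1/3}B^{-4/3})$ uniformly in $P$, and we show that this rate is sharp. With just two weak raters, $V(P)$ can be smaller by an arbitrary factor than the constants of existing subset-allocation and routing methods.
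\end{abstract}

\section{Introduction}

The quality of a generative model is often reported as the mean of a trusted \emph{strong rating} $H$, such as a human judgment. Since $H$ is expensive, it is supplemented with cheaper \emph{weak ratings}. An evaluator with several raters has many options. It can let one rater's answer decide who is asked next, skip the weak raters, ask them after seeing $H$, or return to an old example once it has learned more about the data. We study the problem in which all of this is allowed:
\[
\begin{aligned}
\text{minimize}\quad & \text{mean squared error, over all ways of querying and all estimators,}\\
\text{subject to}\quad & \text{total spending, including the cost of learning, being at most } B.
\end{aligned}
\]

Our starting point is Proposition~2 of Angelopoulos, Eisenstein, Berant, Agarwal and Fisch~\cite{source}. There each input $X$ receives a weak rating $G$ at price $c_g$, and a strong rating at price $c_h$ if a coin $\xi\sim\mathrm{Bern}(\pi(X))$ equals one. The estimate is the average of
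\begin{equation}\label{eq:source}
G+(H-G)\,\xi/\pi(X).
\end{equation}
For discrete $X$, they find the best fixed $\pi$ under a bound on expected cost. Their result does not say whether a different kind of procedure could do better, or whether the optimum can be reached when the distribution is unknown. We answer both questions for any number of raters.

\paragraph{Related work.}
The estimator \eqref{eq:source} comes from prediction-powered and active inference~\cite{ppi,active}, and is closely tied to optimal two-phase sampling~\cite{gilbert}. Three recent papers are closest to ours. MultiPPI~\cite{multippi} divides a hard budget among subsets of raters. It is minimax over distributions with a known covariance matrix, among allocations fixed in advance. AM-PPI~\cite{amppi} uses the covariates to choose a subset of weak raters and a labeling probability. It gives optimality conditions within that family and does not charge for calibration labels. Chae et al.~\cite{chae} optimize nested annotation probabilities along a fixed order and learn them in batches, under an overlap assumption. None of these treats the case where earlier answers determine which rater comes next. Xu et al.~\cite{xu} do allow this, using a Bellman recursion, but their goal is to predict individual labels.

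Efficiency bounds for adaptive treatment assignment and two-phase experiments appear in~\cite{armstrong,ao,li}. Our duality is a version of Elfving's theorem~\cite{elfving,dette,sagnol} in which the design points are decision trees. The exponents in $M^{1/3}B^{-4/3}$ were found by Carpentier and Munos~\cite{carpentier} for the pseudo-regret of stratified Monte Carlo, and our matching lower bound borrows their idea of hiding rare events in nearly constant strata.

\paragraph{Contributions.}
Theorem~\ref{thm:main} identifies the optimal constant $V(P)$ over all adaptive procedures, on general sample spaces, assuming only $\E H^2<\infty$. Theorem~\ref{thm:learn} attains it for bounded $H$ without knowledge of $P$, and without assumptions of smoothness, overlap, or uniqueness of the optimal policy. The main step is a stability bound for optimal policies whose constant depends only on the prices (Proposition~\ref{prop:stable}). Theorem~\ref{thm:lower} shows that the resulting cost of learning is optimal up to a constant factor, even against biased estimators. We also give an exact test for when asking the weak rater first is optimal, and an unbounded separation from the designs of~\cite{source,multippi,amppi}. Proofs are in Appendix~\ref{app:proofs}.

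\section{Cost-optimal adaptive annotation}

This section treats $P$ as known and identifies the error to aim for. Section~\ref{sec:learn} removes that knowledge.

\subsection{Basic notation}

An \emph{example} is a vector $Z=(Z_1,\dots,Z_K)\sim P$ with coordinates in standard Borel spaces. The last coordinate $H=Z_K$ is real, with $\E H^2<\infty$. The others may be covariates, weak ratings or confidence scores. The target is $\theta=\theta(P)=\E H$. For $S\subseteq[K]$ and $f\in L^2(P)$, write $Z_S=(Z_k)_{k\in S}$, $f_S=\E[f\mid Z_S]$ and $\|f\|^2=\E f^2$.

All coordinates start hidden. A \emph{menu} is a set of queries $(S,S')$, with $S\subsetneq S'\subseteq[K]$ and prices $c(S,S')>0$. The query $(S,S')$ is available when exactly $Z_S$ has been revealed, and it reveals $Z_{S'}$. We assume that an example can always be completed: $[K]$ is reachable from $\emptyset$ and from every set reachable from $\emptyset$. Let $\cmin$ be the smallest price and $\cmax$ the most that can be spent on one example. Menus can express batch discounts and forced orders. The setting of~\cite{source} is the \emph{two-step menu}, which reveals $Z_1=(X,G)$ for $c_g$ and then $H$ for $c_h$.

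A \emph{procedure} $A$ has a random seed and i.i.d.\ examples $Z^1,\dots,Z^N$, where $N$ is any finite number. It repeatedly chooses an example and a query, measurably in the seed and all previous answers, and finally outputs an estimate $\hat\theta$. Define
\[
\Error_P(A)=\E(\hat\theta-\theta)^2,\qquad \Cost_P(A)=\E[\text{total price paid}].
\]
Let $\cA_B$ be the class of procedures with $\Cost_P(A)\le B$ for all $P$. A procedure has \emph{hard budget} $B$ if it never pays more than $B$. It is \emph{unbiased} if $\E_Q\hat\theta=\theta(Q)$ for all $Q$, and \emph{unbiased near $P$} if this holds whenever $1/2\le dQ/dP\le2$.

Two kinds of single-example procedure play a special role. Both must make at least one query.
\begin{itemize}[leftmargin=*]
\item A \emph{policy} $T$ is a deterministic way of querying one example, that is, a decision tree. It pays $C_T$, ends with a set $S(T)$, and reveals a $\sigma$-field $\cF_T$. The event $\{S(T)=S\}$ depends only on $Z_S$, so $f_T:=f_{S(T)}$ equals $\E[f\mid\cF_T]$.
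\item A \emph{rule} $d$ may randomize. It pays $C$ and outputs a number $\Delta$ with $\E[\Delta\mid Z=z]=z_K$ for every $z$, as \eqref{eq:source} does. We put $\Risk_P(d)=\Var(\Delta)\,\E C$.
\end{itemize}

\subsection{Optimal annotation with an arbitrary menu}

Call $s\in L^2(P)$ a \emph{certificate} if
\begin{equation}\label{eq:cert}
\E s=0\qquad\text{and}\qquad \E s_T^2\le\E C_T\quad\text{for every policy }T.
\end{equation}
This can be checked without listing the policies. Starting from $S=[K]$, define
\begin{equation}\label{eq:bellman}
v_S=\max\Big\{s_S^2,\ \max_{(S,S')\text{ in the menu}}\big(\E[v_{S'}\mid Z_S]-c(S,S')\big)\Big\}.
\end{equation}
Backward induction gives $v_\emptyset=\max\{(\E s)^2,\ \sup_T\E[s_T^2-C_T]\}$. So $s$ is a certificate exactly when $v_\emptyset\le0$, which is a convex constraint. Set
\[
\Gamma(P)=\sup\{\E[sH]: s\text{ is a certificate}\},\qquad V(P)=\Gamma(P)^2 .
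\]

\begin{theorem}\label{thm:main}
The following hold for every menu and every $P$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The supremum defining $\Gamma(P)$ is attained, and
\begin{equation}\label{eq:primal}
\Gamma(P)=\inf\Big\{\sum_{j}\|a_j\|\sqrt{\E C_{T_j}}\ :\ H-\theta=\sum_j a_j,\ \ a_j\in L^2(\cF_{T_j}),\ \ \E a_j=0\Big\},
\end{equation}
where the sums run over finitely many policies $T_j$. Moreover $V(P)=\inf_d\Risk_P(d)$. The last infimum is attained if the sample space is finite and $P$ has full support.
\item Every procedure that is unbiased near $P$ satisfies $\Error_P(A)\,\Cost_P(A)\ge V(P)$.
\item For every $B>2\cmax$ and $\varepsilon>0$, some unbiased procedure with hard budget $B$ satisfies
\[
\Error_P(A)\le\frac{V(P)+\varepsilon}{B-2\cmax}.
\]
\item For every $r>0$, with no restriction on bias,
\[
\liminf_{B\to\infty}\ \inf_{A\in\cA_B}\ \sup_{Q:\,\TV(Q,P)\le r}B\cdot\Error_Q(A)\ \ge\ V(P).
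\]
\end{enumerate}
\end{theorem}

A certificate describes a perturbation $(1+ts)P$ that is expensive to detect: no way of inspecting an example earns more than one unit of Fisher information about $t$ per unit spent. The constant $\Gamma(P)$ is the fastest rate at which such a perturbation can move $\theta$. Formula \eqref{eq:primal} supplies the matching rule. Split $H-\theta$ into pieces that individual policies can evaluate, run $T_j$ with probability $p_j\propto\|a_j\|/\sqrt{\E C_{T_j}}$, and output $\theta+a_j/p_j$. On a finite sample space, an optimal rule comes from one second-order cone program (Appendix~\ref{app:socp}).

\subsection{Optimal annotation in a fixed order}

A \emph{cascade} is the menu that reveals $Z_1,\dots,Z_K$ in this order, at prices $c_1,\dots,c_K$. Put $\mu_k=\E[H\mid Z_{[k]}]$, $D_k=\mu_k-\mu_{k-1}$ and $u_k=\E[D_k^2\mid Z_{[k-1]}]$. For $\eta\ge0$, define $g_{K+1}(\eta)=0$ and
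\[
g_k(\eta)=u_k-c_k\eta+\E\big[g_{k+1}(\eta)_+\mid Z_{[k-1]}\big],
\]
using regular conditional distributions. Each $g_k$ is continuous and decreases strictly from $\Var(H\mid Z_{[k-1]})$ to $-\infty$. Let $I_k$ be its root, and let $J_k=\min_{j\le k}I_j$. We use the convention $0/0=0$.

\begin{proposition}\label{prop:cascade}
For a cascade with $\Var(H)>0$,
\[
\Gamma(P)=\sum_{k=1}^K c_k\,\E\sqrt{J_k},
\]
and $s=\sum_kD_k/\sqrt{J_k}$ is a maximizing certificate. Equality holds in Theorem~\ref{thm:main}(b) for the procedure that reaches stage $k$ with conditional probability $p_k=\sqrt{J_k/J_1}$ and outputs $\mu_0+\sum_k\ind{\text{stage $k$ is reached}}D_k/p_k$.
\end{proposition}

The $I_k$ are indices in the sense of Gittins~\cite{gittins}, and the estimator is a randomized telescoping sum as in~\cite{rhee}. Running minima of this kind already appear in the solution of Chae et al.~\cite{chae}. What we add is the certificate, which shows that no other procedure does better.

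For the two-step menu, put $U=\Var(H\mid X,G)$ and $\tau^2=c_hI_1$. Then $\tau$ is the unique positive root of
\begin{equation}\label{eq:tau}
\E\min(U,\tau^2)+\frac{c_g}{c_h}\,\tau^2=\Var(H),
\end{equation}
and Proposition~\ref{prop:cascade} gives
\begin{equation}\label{eq:two}
\pi^*=\min\big(1,\sqrt U/\tau\big),\qquad V(P)=\frac1{c_h}\Big(c_g\tau+c_h\,\E\min(\sqrt U,\tau)\Big)^2 .
\end{equation}
So on this menu the clipped policy of~\cite{source} is optimal among all procedures, provided that it may depend on $G$ and that $G$ is replaced by $\E[H\mid X,G]$ in \eqref{eq:source}. The monotone equation \eqref{eq:tau} also replaces their non-convex search for a threshold when $G$ is left as it is (Appendix~\ref{app:tau}).

\takeaway{Adaptive annotation}{One number $V(P)$ governs the trade between cost and error. With $P$ known, it suffices to apply the same rule independently to each example. Turning an expected budget into a hard one costs at most $2\cmax$.}

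\section{Comparing menus in constructed settings}

For fixed values of their tuning parameters, the estimators of~\cite{source,multippi,amppi} are unbiased. By Theorem~\ref{thm:main}(b), their products of error and cost are at least $V(P)$ for any menu that contains their queries. We now show two ways in which they fall short of it.

\subsection{Choosing the order of two raters}

Let $Z=(G,H)$, where $G$ may include covariates. Suppose that either rater can be asked first, at the same prices $c_g$ and $c_h$.

\begin{proposition}\label{prop:order}
Let $\mu=\E[H\mid G]$, assume $U=\Var(H\mid G)>0$ almost surely, and let $\tau$ solve \eqref{eq:tau}. Put
\[
s=\sqrt{c_h}\left(\frac{\mu-\theta}{\tau}+\frac{H-\mu}{\min(\sqrt U,\tau)}\right).
\]
If $\Var(s\mid H)\ge c_g$ almost surely, then $V(P)$ is still given by \eqref{eq:two}. Otherwise it is strictly smaller.
\end{proposition}

The condition fails, for example, if some value of $H$ has positive probability and determines $G$. In that case it is suboptimal to begin every example with the weak rater, however cheap that rater is.

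\subsection{Letting one weak rater call another}

Give the coordinates additive prices. The \emph{full menu} contains all queries. The \emph{one-shot menu} allows any first query, but later queries $(S,S')$ must have $K\in S'$. In the absence of covariates, it contains the query patterns of~\cite{source,multippi,amppi}.

\begin{proposition}\label{prop:gap}
For every $\varepsilon\in(0,1/2)$ there are two weak raters, a bounded strong rater and prices for which $V_{\rm full}(P)\le2\varepsilon\,V_{\text{\rm one-shot}}(P)$ and $V_{\text{\rm one-shot}}(P)>0$.
\end{proposition}

By Theorem~\ref{thm:main}, changing the estimator cannot close this gap.

\section{Learning the optimal policy from a cold start}\label{sec:learn}

From now on $H\in[0,1]$ and $P$ is unknown. An optimal rule may divide by very small probabilities, so it is not obvious that a rule fitted to an estimate of $P$ is safe to use. The next result shows that it is. On a finite sample space, write
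\[
\chi(P\|Q)^2=\sum_z\frac{(P(z)-Q(z))^2}{Q(z)},\qquad \hel(P,Q)^2=\sum_z\Big(\sqrt{P(z)}-\sqrt{Q(z)}\Big)^2,\qquad L=\frac{\cmax}{\sqrt{\cmin}}.
\]

\begin{proposition}\label{prop:stable}
Let $Q$ have full support on a finite sample space, and let $d_Q$ be any rule with $\Risk_Q(d_Q)=V(Q)$. Then for every $P$,
\[
\sqrt{\Risk_P(d_Q)}\le\Gamma(Q)+L\,\chi(P\|Q)\qquad\text{and}\qquad\Gamma(Q)\le\Gamma(P)+4L\,\hel(P,Q).
\]
\end{proposition}

\subsection{The procedure}

Suppose first that the sample space of $Z$ has $M$ points.
\begin{enumerate}[leftmargin=*]
\item Reveal $n=\lfloor M^{1/3}B^{2/3}/(2\cmax)\rfloor$ examples completely. If $z$ occurs $n_z$ times, set $\hat Q(z)=(n_z+1)/(n+M)$.
\item Compute an optimal rule $d_{\hat Q}$.
\item Apply it to fresh examples with budget $B-n\cmax$, halting at the first query that cannot be paid for. Return the average of $\Delta$ over the examples on which the rule finished.
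\end{enumerate}

On a general sample space, identify each $Z_k$, $k<K$, with a point of $[0,1]$ by a Borel embedding. Replace every coordinate, including $H$, by $Z_k^{(b)}=\lfloor bZ_k+\omega_k\rfloor/b$, where the $\omega_k$ are independent and uniform on $[0,1)$. This rounding preserves $\E H$. Run the three steps on the rounded examples, with $M=(b+1)^K$ and any integers $b=b(B)\to\infty$ such that $M/B\to0$. In either case, call the procedure $A_B$.

\subsection{Results}

\begin{theorem}\label{thm:learn}
For $B\ge\max(M,8\cmax)$, the procedure $A_B$ is unbiased and has hard budget $B$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item On a sample space with $M$ points, every $P$ satisfies
\[
\frac{V(P)}B\le\Error_P(A_B)\le\frac{\big(\Gamma(P)+5L\sqrt{M/(n+1)}\big)^2}{B-(n+2)\cmax}\le\frac{V(P)}{B}+\frac{\kappa\,M^{1/3}}{B^{4/3}},
\]
where $\kappa$ depends only on $\cmin$ and $\cmax$.
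\item On a general sample space, every $P$ satisfies $B\cdot\Error_P(A_B)\to V(P)$. Moreover,
\[
\lim_{r\downarrow0}\ \limsup_{B\to\infty}\ \sup_{Q:\,\TV(Q,P)\le r}B\cdot\Error_Q(A_B)=V(P).
\]
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:main}(d), part (b) shows that $V(P)$ is the exact local minimax constant. The procedure learns only once and leaves the burn-in examples out of its average, so one might expect to improve the last term in (a). This is impossible already on the two-step menu.

\begin{theorem}\label{thm:lower}
Consider the two-step menu with $X\in\{0,\dots,m\}$, $m\ge1$, with $G$ a fixed function of $X$, and with $H\in\{0,\frac12,1\}$, so that $M=3(m+1)$. There are $\kappa',B_0>0$, depending only on $c_g$ and $c_h$, such that for all $B\ge\max(M,B_0)$ and all $A\in\cA_B$,
\[
\sup_P\Big(\Error_P(A)-\frac{V(P)}B\Big)\ge\frac{\kappa'M^{1/3}}{B^{4/3}} .
\]
\end{theorem}

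\takeaway{Cold start}{Not knowing $P$ costs nothing to first order. Spending a fraction of order $(M/B)^{1/3}$ of the budget on burn-in gives the best possible worst-case excess error, up to a constant.}

\section{Conclusion}

We have found the smallest error at which a mean strong rating can be estimated from a given menu of raters, and the worst-case cost of learning how to reach it. The results are theoretical, and they assume positive prices, a single budget and an unlimited supply of examples. The finite-sample guarantee is most useful for a few raters with few output levels, since $M$ grows exponentially with $K$. On general spaces we prove convergence without a rate. Rates under structural assumptions on the raters remain open.

\appendix

\section{Additional theoretical results}

\subsection{Running a rule under a hard budget}

The unbiasedness in the next lemma, and the symmetry argument behind it, are due to Pathak~\cite{pathak}; see also~\cite{glynn}.

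\begin{lemma}\label{lem:hard}
Let $B>2\cmax$. Apply a rule $d$ of finite risk to successive examples, and halt at the first query that would take the total price above $B$. The average $\hat\theta$ of the finished outputs satisfies $\E\hat\theta=\theta$ and $\E(\hat\theta-\theta)^2\le\Risk_P(d)/(B-2\cmax)$.
\end{lemma}

\begin{proof}
Let $(Y_i,C_i)$ be i.i.d.\ copies of $(\Delta-\theta,C)$. The number of finished examples is $\nu=\max\{k:C_1+\dots+C_k\le B\}$, and $2\le\nu\le B/\cmin$. The event $\{\nu=k\}$ is invariant under permutations of the first $k$ pairs. Summing over $k$ gives
\[
\E\Big[\frac1\nu\sum_{i\le\nu}Y_i\Big]=\E Y_1=0,\qquad \E\Big[\frac1{\nu(\nu-1)}\sum_{i\ne j\le\nu}Y_iY_j\Big]=\E[Y_1Y_2]=0 .
\]
By the second identity and the same symmetry,
\[
\E(\hat\theta-\theta)^2\le\E\,\frac{(\sum_{i\le\nu}Y_i)^2}{\nu(\nu-1)}=\E\,\frac{Y_1^2}{\nu-1}.
\]
Condition on $(Y_1,C_1)$. Symmetry among the pairs $2,\dots,\nu$ shows that $(C_2+\dots+C_\nu)/(\nu-1)$ has conditional mean $\E C$. Its numerator exceeds $B-C_1-C_{\nu+1}\ge B-2\cmax$. Hence $\E[1/(\nu-1)\mid Y_1,C_1]\le\E C/(B-2\cmax)$.
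\end{proof}

\subsection{Computing an optimal rule}\label{app:socp}

Let $P$ have full support on $M$ points, with $H$ nonconstant. Take as unknowns functions of $Z_S$: one function $x_{S,S'}\ge0$ for each query, and functions $q_S\ge0$ and $y_S$ for each $S\neq\emptyset$. Then $V(P)$ is the value of the second-order cone program
\[
\begin{aligned}
\text{minimize}\quad&\sum_S\E[y_S^2/q_S]\\
\text{subject to}\quad&\sum_Sy_S=H-\theta,\qquad \sum_{(S,S')}c(S,S')\,\E x_{S,S'}\le1,\\
&\sum_Rx_{R,S}=q_S+\sum_{S'}x_{S,S'}\quad\text{for all }S\ne\emptyset .
\end{aligned}
\]
To see this, take a feasible point with finite objective and put $\rho=\sum_Sx_{\emptyset,S}$. At each set $S$, stop or query with probabilities proportional to $q_S$ and $x_{S,S'}$, where $q_\emptyset=0$. By induction on $|S|$, we stop at $S$ with conditional probability $q_S/\rho$ given $Z$. The output $\theta+\rho y_S/q_S$ then defines a rule whose variance is $\rho$ times the objective and whose expected cost is at most $1/\rho$.

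Conversely, given a rule, let $x$ and $q$ be its conditional query and stopping probabilities divided by $\E C$, and let $y_S=\E[(\Delta-\theta)\ind{\text{stop at }S}\mid Z]$. This point is feasible, and its objective is at most the risk by Cauchy--Schwarz. The claim now follows from Theorem~\ref{thm:main}(a). If each coordinate has at least two values, then $2^K\le M$ and the program has size polynomial in $M$.

\subsection{The threshold for an uncalibrated weak rater}\label{app:tau}

Let $U=\E[(H-G)^2\mid X]$, with $X$ not necessarily discrete and $\Var(H)>0$, and let $\tau$ solve \eqref{eq:tau}. Since $\pi\le1$, the variance of \eqref{eq:source} is
\[
\Var(H)+\E\big[U(\pi^{-1}-1)\big]\ \ge\ \Var(H)+\E\big[\min(U,\tau^2)(\pi^{-1}-1)\big]=\frac{c_g}{c_h}\tau^2+\E\,\frac{\min(U,\tau^2)}{\pi}.
\]
Multiply by the cost $c_g+c_h\E\pi$. By Cauchy--Schwarz, the product is at least the expression for $V(P)$ in \eqref{eq:two}, evaluated with this $U$. Both inequalities are equalities at $\pi=\min(1,\sqrt U/\tau)$, read as a limit where $U=0$.

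\section{Proofs}\label{app:proofs}

We use the van Trees inequality~\cite{gill} in the following form. Consider a model indexed by $t\in[-w,w]$ whose densities are positive and continuously differentiable in $t$, with bounded score and Fisher information $\mathcal I(t)$. Draw $t$ from the squared-cosine prior on $[-w,w]$, whose own Fisher information is less than $10/w^2$. Then every estimator $\hat t$ satisfies
\begin{equation}\label{eq:vt}
\E(\hat t-t)^2\ge\frac1{\E\,\mathcal I(t)+10/w^2}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

We begin by reducing a general procedure to policies. The device of freezing all examples but one is familiar from direct sum theorems for decision trees~\cite{jain}.

\begin{lemma}\label{lem:sum}
Fix a procedure. Let $\cT$ be the $\sigma$-field generated by its seed and all answers, and let $S_i$ be the set finally revealed of example $i$.
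\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For bounded $f^1,\dots,f^N$, we have $\E[\prod_if^i(Z^i)\mid\cT]=\prod_if^i_{S_i}(Z^i)$.
\item For a bounded certificate $s$, we have $\E\big(\sum_is_{S_i}(Z^i)\big)^2\le\Cost_P(A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix sets $R_1,\dots,R_N$, and let $\mathcal G$ be generated by the seed and $Z^1_{R_1},\dots,Z^N_{R_N}$. The event $\{S_i=R_i\text{ for all }i\}$ belongs to $\mathcal G$, because we can replay the procedure from these values and see whether it asks for exactly them. On this event $\cT$ and $\mathcal G$ coincide. Independence of the examples now gives (i).

By (i), each cross term in (ii) has expectation $\E[s(Z^i)s(Z^j)]=0$. For the $i$th square, freeze the seed and all other examples. Either the procedure never touches example $i$, and $s_\emptyset=0$, or it acts on that example as a policy. By \eqref{eq:cert}, $\E s_{S_i}(Z^i)^2$ is at most the expected amount spent on example $i$. Sum over $i$.
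\end{proof}

\textbf{Duality.} For centered $f\in L^2(P)$, let $\gamma(f)$ be the infimum in \eqref{eq:primal} with $f$ in place of $H-\theta$. This is a seminorm. A policy $T_0$ that reveals everything gives $\gamma(f)\le\sqrt{\cmax}\|f\|$. For any certificate and any decomposition,
\[
\E[sH]=\sum_j\E[s_{T_j}a_j]\le\sum_j\|a_j\|\sqrt{\E C_{T_j}},
\]
so $\Gamma(P)\le\gamma(H-\theta)$. By the Hahn--Banach and Riesz theorems, there is a centered $s$ with $\E[sf]\le\gamma(f)$ for all centered $f$, and with equality at $f=H-\theta$. Taking $f=s_T$ gives $\|s_T\|^2\le\|s_T\|\sqrt{\E C_T}$. Thus $s$ is a certificate. This proves \eqref{eq:primal} and attainment of the supremum.

\textbf{Bounded certificates suffice.} Given a certificate $s$ and $\delta>0$, choose a bounded centered $s'$ with $\|s-s'\|\le\delta\sqrt{\cmin}$. Then $\|s'_T\|\le(1+\delta)\sqrt{\E C_T}$ for all $T$, so $s'/(1+\delta)$ is a certificate. It is therefore enough to prove (b) and (d) with $\E[sH]^2$ in place of $V(P)$, for a bounded certificate $s$. Let $P_t=(1+ts)P$, so that $\theta(P_t)=\theta+t\,\E[sH]$.

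\textbf{Part (b).} We follow the sequential Cram\'er--Rao argument~\cite{wolfowitz}, and may assume that the error is finite. For small $t$, unbiasedness gives
\[
\E\Big[(\hat\theta-\theta)\prod_i(1+ts(Z^i))\Big]=t\,\E[sH].
\]
Both sides are polynomials in $t$. Comparing linear terms and using Lemma~\ref{lem:sum}(i) gives $\E[sH]=\E[(\hat\theta-\theta)\sum_is_{S_i}(Z^i)]$. Now apply Cauchy--Schwarz and Lemma~\ref{lem:sum}(ii).

\textbf{Part (d).} Assume $\E[sH]\neq0$. Choose $w>0$ with $\delta:=w\|s\|_\infty<\min(r,1)$, and let $|t|\le w$. Then $\TV(P_t,P)\le r$. The function $s^t=s/(1+ts)$ is centered under $P_t$, and $\E_{P_t}[s^t\mid Z_S]=s_S/(1+ts_S)$. For every policy,
\[
\E_{P_t}\Big(\frac{s_T}{1+ts_T}\Big)^2=\E\,\frac{s_T^2}{1+ts_T}\le\frac{\E C_T}{1-\delta}\le\frac{\E_{P_t}C_T}{(1-\delta)^2}.
\]
So $(1-\delta)s^t$ is a certificate for $P_t$. By Lemma~\ref{lem:sum}(i), the likelihood ratio on $\cT$ is $\prod_i(1+ts_{S_i}(Z^i))$, whose score is $\sum_is_{S_i}(Z^i)/(1+ts_{S_i}(Z^i))$. Lemma~\ref{lem:sum}(ii), applied under $P_t$, gives $\mathcal I(t)\le B/(1-\delta)^2$. By \eqref{eq:vt},
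\[
\sup_{|t|\le w}\Error_{P_t}(A)\ge\frac{\E[sH]^2}{B/(1-\delta)^2+10/w^2}.
\]
Multiply by $B$, let $B\to\infty$, and then let $w\to0$.

\textbf{The rest of (a), and (c).} Part (b) with $N=1$ gives $\Risk_P(d)\ge V(P)$ for every rule. For the converse, take a nearly optimal decomposition in \eqref{eq:primal}, indexed by $j\ge1$. Truncate and recenter each $a_j$, so that it is a bounded, everywhere defined function of what $T_j$ reveals. Assign the pointwise remainder $a_0=H-\theta-\sum_{j\ge1}a_j$ to $T_0$. This changes the objective by an arbitrarily small amount.

For $\delta>0$, run $T_j$ with probability $p_j\propto(\|a_j\|+\delta)/\sqrt{\E C_{T_j}}$ and output $\Delta=\theta+a_j/p_j$. Then $\E[\Delta\mid Z=z]=z_K$ for every $z$, and
\[
\Risk_P(d)=\Big(\sum_{j\ge0}\frac{\|a_j\|^2}{p_j}\Big)\Big(\sum_{j\ge0}p_j\,\E C_{T_j}\Big)\le\Big(\sum_{j\ge0}(\|a_j\|+\delta)\sqrt{\E C_{T_j}}\Big)^2 .
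\]
Hence $\inf_d\Risk_P(d)=V(P)$. Since $|\Delta|$ is at most a constant times $1+|H|$, Lemma~\ref{lem:hard} applies under every law and gives (c).

On a finite space with full support there are finitely many policies, and terms that use the same policy can be merged. The objective in \eqref{eq:primal} is then continuous and coercive, so it has a minimizer, and the decomposition holds at every point. Dropping zero terms and taking $\delta=0$ gives an optimal rule. If $H$ is constant, output that constant. \qed

We will need the equality case of this duality.

\begin{lemma}\label{lem:tight}
Let $s$ be a maximizing certificate and $d$ a rule with $\Risk_P(d)=V(P)>0$. Let $T$ be the policy that $d$ follows given its seed. Then $\Delta-\theta=\lambda s_T$ almost surely, where $\lambda=\Gamma(P)/\E C$. Moreover, for almost every seed, $T$ satisfies \eqref{eq:cert} with equality and $\E[(s-s_T)^2\mid\cF_T]\le\cmax$.
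\end{lemma}

\begin{proof}
Averaging over the seed as well as $Z$,
\[
\Gamma(P)=\E[s(\Delta-\theta)]=\E[s_T(\Delta-\theta)]\le\sqrt{\E s_T^2\,\Var(\Delta)}\le\sqrt{\E C\,\Var(\Delta)}=\Gamma(P).
\]
Equality throughout gives every claim except the last. For that one, fix a policy $T$ with $\E s_T^2=\E C_T$ and an event $F\in\cF_T$. Let $T'$ run $T$ and then, on $F$, complete the example. Then
\[
\E s_T^2+\E[\mathbf 1_F(s-s_T)^2]=\E s_{T'}^2\le\E C_{T'}\le\E C_T+\cmax\P(F).
\]
Cancel $\E s_T^2=\E C_T$ and use that $F$ is arbitrary.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cascade}}

Let $W_k=g_k(J_k)$ and $W_{K+1}=0$. Each $W_k$ is nonnegative and integrable, and $W_1=0$. By considering the cases $I_{k+1}\ge J_k$ and $I_{k+1}<J_k$, we see that $W_{k+1}=g_{k+1}(J_k)_+$, and that $W_{k+1}>0$ forces $J_{k+1}=J_k$. Since $J_k$ is a function of $Z_{[k-1]}$,
\[
u_k-c_kJ_k=W_k-\E[W_{k+1}\mid Z_{[k-1]}].
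\]
A policy is a stopping time $\nu\in[K]$, and $\{\nu\ge k\}$ depends only on $Z_{[k-1]}$. For bounded measurable $\phi\ge0$, the following sum therefore telescopes:
\begin{equation}\label{eq:tele}
\E\sum_{k\le\nu}\phi(J_k)(u_k-c_kJ_k)=\E\sum_{k\le\nu}\phi(J_k)(W_k-W_{k+1})=-\E[\phi(J_\nu)W_{\nu+1}]\le0 .
\end{equation}
Equality holds if $\nu\equiv K$. After moving the terms $c_kJ_k$ to the other side, monotone convergence extends both statements to unbounded $\phi$.

Taking $\phi=\mathbf 1_{\{0\}}$ shows that $D_k=0$ almost surely on $\{J_k=0\}$. Taking $\phi(\eta)=\eta^{-1}\ind{\eta>0}$ shows that $s$ is a sum of square-integrable martingale differences, and that
\[
\E s_T^2=\E\sum_{k\le\nu}u_k/J_k\le\E\sum_{k\le\nu}c_k=\E C_T .
\]
So $s$ is a certificate. Taking $\phi(\eta)=\eta^{-1/2}\ind{\eta>0}$ and $\nu\equiv K$ gives
\[
\E[sH]=\sum_k\E\big[u_k/\sqrt{J_k}\big]=\sum_kc_k\E\sqrt{J_k}=:\Sigma .
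\]
The stated procedure is unbiased near $P$, and its summands are orthogonal. Its variance is $\sum_k\E[u_k/p_k]=\sqrt{J_1}\,\Sigma$, and its cost is $\Sigma/\sqrt{J_1}$. Theorem~\ref{thm:main}(b) gives $\Sigma^2\ge V(P)\ge\E[sH]^2=\Sigma^2$. \qed

\subsection{Proof of Proposition~\ref{prop:order}}

The function $s$ is the certificate of Proposition~\ref{prop:cascade}, so it satisfies \eqref{eq:cert} for all policies that begin with $G$. Since $U>0$, the equality case of \eqref{eq:tele} gives $\E s^2=c_g+c_h$. Any other policy begins with $H$ and stops there on some event $F\in\sigma(H)$. For such a policy,
\[
\E C_T-\E s_T^2=\E\big[\mathbf 1_F\big(\Var(s\mid H)-c_g\big)\big].
\]
Thus $s$ is a certificate for the larger menu exactly when $\Var(s\mid H)\ge c_g$ almost surely. Enlarging a menu cannot increase $V$, so in that case the two values agree.

Conversely, suppose that they agree, and let $s'$ be a maximizing certificate for the larger menu. Then $s$ and $s'$ are both maximizing for the two-step menu. Lemma~\ref{lem:tight}, applied to the optimal two-step rule, gives $s_T=s'_T$ almost surely. That rule reveals everything with conditional probability $\pi^*>0$, so $s=s'$. Hence $s$ is a certificate for the larger menu. \qed

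\subsection{Proof of Proposition~\ref{prop:gap}}

Let $G_1\sim\mathrm{Bern}(\varepsilon)$, and let $G_2=H$ be $G_1$ times an independent fair sign. The prices of $G_1,G_2,H$ are $\varepsilon,1,1/\varepsilon$. The policy that buys $G_1$, and then $G_2$ if $G_1=1$, determines $H$ almost surely at expected cost $2\varepsilon$. As $\Var(H)=\varepsilon$, formula \eqref{eq:primal} gives $V_{\rm full}\le2\varepsilon^2$.

For the one-shot menu, take $s=H/\sqrt\varepsilon$. If the first query includes $G_2$ or $H$, then $C_T\ge1=\E s^2$. Otherwise it reveals only $G_1$. In that case $s_T=0$ if the policy stops, and $s_T^2\le1/\varepsilon\le C_T$ if it continues. So $s$ is a certificate, and $V_{\text{one-shot}}\ge\E[sH]^2=\varepsilon$. \qed

\subsection{Proof of Proposition~\ref{prop:stable}}

Unmarked expectations and norms are under $Q$. Write $\Gamma=\Gamma(Q)$, $\theta=\theta(Q)$, $\chi=\chi(P\|Q)$ and $\bar C=\E C\ge\cmin$. If $\Gamma=0$, then $\Delta$ is constant and both claims are trivial. Otherwise take $s$, $T$ and $\lambda=\Gamma/\bar C$ from Lemma~\ref{lem:tight}.

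\textbf{The first inequality.} We bound the $L^2$ norm of $\ell=\E[(\Delta-\theta)^2\mid Z]$. Write $s_T^2=s\,s_T-s_T(s-s_T)$, and note that $\lambda\E[s_T\mid Z]=H-\theta$ because $d_Q$ is a rule. This gives
\[
\ell=\lambda s\,(H-\theta)-\lambda^2\,\E[s_T(s-s_T)\mid Z].
\]
In the first term, $|H-\theta|\le1$ and $\|s\|^2\le\cmax$. For the second, Jensen's inequality and Lemma~\ref{lem:tight} give
\[
\big\|\E[s_T(s-s_T)\mid Z]\big\|^2\le\E[s_T^2(s-s_T)^2]\le\cmax\,\E s_T^2=\cmax\bar C .
\]
Hence $\|\ell\|\le\lambda\sqrt{\cmax}+\lambda^2\sqrt{\cmax\bar C}$. Also $\E\ell=\lambda^2\bar C$ and $\|\E[C\mid Z]\|^2\le\cmax\bar C$.

By Cauchy--Schwarz, $\E_Pf\le\E f+\chi\|f\|$ for every function $f$ of $Z$. With $\rho=\chi\sqrt{\cmax/\bar C}$, we obtain
\[
\Var_P(\Delta)\le\E_P\ell\le\lambda^2\bar C(1+\rho)+\chi\lambda\sqrt{\cmax},\qquad\E_PC\le\bar C(1+\rho).
\]
Multiplying these bounds,
\[
\Risk_P(d_Q)\le\Gamma^2(1+\rho)^2+\chi\sqrt{\cmax}\,\Gamma(1+\rho)\le\Big(\Gamma+\Gamma\rho+\tfrac12\chi\sqrt{\cmax}\Big)^2 .
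\]
Since $\Gamma\le\sqrt{\cmax\Var(H)}\le\sqrt{\cmax}/2$, each of the last two terms in the bracket is at most $L\chi/2$.

\textbf{The second inequality.} Let $Q_u=(1-u)P+uQ$, which has full support for $u>0$. If $u\le1/2$, then $Q_u\ge u(P+Q)$, so
\[
\chi(Q_{2u}\|Q_u)^2\le u\sum_z\frac{(P(z)-Q(z))^2}{P(z)+Q(z)}\le2u\,\hel(P,Q)^2 .
\]
The first inequality and Theorem~\ref{thm:main}(a) give $\Gamma(Q_{2u})\le\Gamma(Q_u)+L\sqrt{2u}\,\hel(P,Q)$. Sum over $u=2^{-1},\dots,2^{-j}$ and use $\sum_{i\ge0}2^{-i/2}<4$:
\[
\Gamma(Q)\le\Gamma(Q_{2^{-j}})+4L\,\hel(P,Q).
\]
On a finite space, the rules built in the proof of Theorem~\ref{thm:main}(a) have finitely many outputs, so their risks are continuous in the law. Thus $V$ is an infimum of continuous functions, and $\limsup_j\Gamma(Q_{2^{-j}})\le\Gamma(P)$. \qed

\subsection{Proof of Theorem~\ref{thm:learn}}

Put $\varepsilon=(M/B)^{1/3}\le1$. The choice of $n$ gives
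\begin{equation}\label{eq:n}
\frac M{n+1}\le2\cmax\,\varepsilon^2,\qquad\frac{(n+2)\cmax}B\le\frac\varepsilon2+\frac{2\cmax}B\le\frac34 .
\end{equation}
The hard budget holds by construction. Unbiasedness follows from Lemma~\ref{lem:hard}, applied conditionally on the burn-in. Theorem~\ref{thm:main}(b) then gives $\Error_P(A_B)\ge V(P)/B$, so only the upper bounds remain.

\textbf{Part (a).} Since $\hel\le\chi$, Proposition~\ref{prop:stable} gives $\sqrt{\Risk_P(d_{\hat Q})}\le\Gamma(P)+5L\,\chi(P\|\hat Q)$. The standard binomial bound $P(z)\,\E[1/(n_z+1)]\le1/(n+1)$ gives
\[
\E\,\chi(P\|\hat Q)^2=(n+M)\sum_zP(z)^2\,\E\frac1{n_z+1}-1\le\frac{M}{n+1}.
\]
Minkowski's inequality and Lemma~\ref{lem:hard} yield the middle inequality in (a). The last one follows from \eqref{eq:n}, together with $\Gamma(P)\le\sqrt{\cmax}/2$, $1/B\le\varepsilon$, and $1/(1-x)\le1+4x$ on $[0,3/4]$.

\textbf{Part (b).} Let $P^{(b)}$ be the law of the rounded example. We first show that
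\begin{equation}\label{eq:round}
\limsup_{b\to\infty}\Gamma(P^{(b)})\le\Gamma(P).
\end{equation}
Every square-integrable function of $Z_S$ is an $L^2$ limit of functions of $Z_S^{(b)}$ as $b\to\infty$. Indeed, this holds for continuous functions on $[0,1]^S$, and these are dense.

Fix a decomposition in \eqref{eq:primal}, and one of its terms $(T,a)$. The action of $T$ at a set $S$ is a function of $Z_S$ with finitely many values; define it arbitrarily where $T$ does not visit $S$. Approximate the indicator of each allowed action by a function of $Z_S^{(b)}$, and let $T^{(b)}$ take the action whose approximation is largest. Then $T^{(b)}$ makes the same queries as $T$ with probability tending to one, so $\E C_{T^{(b)}}\to\E C_T$.

Next, $a\ind{S(T)=S}$ is a function of $Z_S$. Approximate it in $L^2$ by $f^{S,b}(Z_S^{(b)})$. Then $\sum_S\ind{S(T^{(b)})=S}f^{S,b}$ is determined by what $T^{(b)}$ reveals, and tends to $a$ in $L^2$. Center these approximations for all terms of the decomposition. Their sum differs from $H^{(b)}-\theta$ by a centered function of $Z^{(b)}$ whose norm tends to zero. Assigning that remainder to $T_0$ proves \eqref{eq:round}.

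Now suppose that the data have law $Q$, with $\TV(Q,P)\le r$. Rounding does not increase total variation, so $\hel(P^{(b)},Q^{(b)})\le\sqrt{2r}$. By Proposition~\ref{prop:stable} and the triangle inequality,
\[
\sqrt{\Risk_{Q^{(b)}}(d_{\hat Q})}\le\Gamma(P^{(b)})+4L\sqrt{2r}+5L\,\chi(Q^{(b)}\|\hat Q).
\]
The constant $L$ does not depend on $b$, and $\varepsilon\to0$. Arguing as in (a) and using \eqref{eq:round},
\[
\limsup_{B\to\infty}\ \sup_{\TV(Q,P)\le r}B\cdot\Error_Q(A_B)\le\big(\Gamma(P)+4L\sqrt{2r}\big)^2 .
\]
Both claims follow on letting $r\downarrow0$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Constants in $O(\cdot)$ depend only on the prices. Put
\[
V_0=\frac{2c_g+c_h}{16},\qquad\beta=\min\Big(\frac{V_0c_h}4,\frac1{128}\Big),
\]
and fix $\alpha\in(0,1/2]$ with $3V_0\sqrt\alpha\le\beta/2$. By leaving values of $X$ unused, we may replace $m$ by $\min(m,\lfloor\sqrt\alpha B\rfloor)$. For large $B$ this is still at least a constant times $M$. Set
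\[
p=\alpha^{-1/3}(m/B)^{2/3}\le1,\qquad w=B^{-1/4},
\]
and take $B_0$ large enough that $w\le1/4$.

\textbf{The prior.} Let $\P(X=0)=1/2$ and $\P(X=x)=1/(2m)$ for $1\le x\le m$. Given $X=0$, let $H\sim\mathrm{Bern}(\frac12+t)$. Given $X=x\ge1$, let $H=1$ with probability $p_x$, and $H=\frac12$ otherwise. Draw $t$ from the squared-cosine prior on $[-w,w]$. Independently, let each $p_x$ equal $p$ with probability $\alpha$, and $0$ otherwise. Then
\[
\theta=\frac12+\frac t2+\frac1{4m}\sum_{x\ge1}p_x .
\]

\textbf{The oracle.} Use \eqref{eq:source} with $G$ replaced by $\frac12$, with $\pi(0)=1$, and with $\pi(x)=\sqrt{p_x}$, read as a limit when $p_x=0$. Let $\sigma=m^{-1}\sum_{x\ge1}\sqrt{p_x}\le1$. This rule has $\E(\Delta-\frac12)^2=(1+\sigma)/8$ and cost $c_g+c_h(1+\sigma)/2$. Thus $V(P)\le V_0(1+\sigma)^2\le V_0(1+3\sigma)$. From here on, expectations include the prior. We obtain
\begin{equation}\label{eq:oracle}
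\E V(P)\le V_0+3V_0\alpha\sqrt p=V_0+3V_0\alpha^{5/6}(m/B)^{1/3}.
\end{equation}

\textbf{The Bayes error.} Let $N_x$ be the number of strong ratings bought on examples with $X=x$. The likelihood of the observed answers factors into a function of $t$ and one function of each $p_x$, because the procedure's choices contribute no factor that involves the parameters. So the parameters remain independent given $\cT$, and
\begin{equation}\label{eq:bayes}
B\,\E\,\Error_P(A)\ge\frac B4\,\E\Var(t\mid\cT)+\frac B{16m^2}\sum_{x\ge1}\E\Var(p_x\mid\cT).
\end{equation}

Each newly opened example has $X=0$ with probability $1/2$, whatever has happened before. The expected number of opened examples is therefore at least $2\E N_0$. With $y=c_h\sum_{x\ge1}\E N_x/B\in[0,1]$, the budget constraint gives $(2c_g+c_h)\E N_0\le B(1-y)$.

The score for $t$ is a sum of martingale differences, one for each strong rating with $X=0$, each of conditional variance $1/(\frac14-t^2)$. Hence $\E\,\mathcal I(t)\le4\E N_0/(1-4w^2)$. Apply \eqref{eq:vt} to the posterior mean, and use $1/(1-v)\ge1+v$ for $v<1$:
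\begin{equation}\label{eq:first}
\frac B4\,\E\Var(t\mid\cT)\ge\frac{V_0(1-4w^2)}{1-y+40V_0/(Bw^2)}\ge V_0+V_0y-O(B^{-1/2}).
\end{equation}

Now fix $x\ge1$. With probability at least $1-\alpha\ge1/2$, no rating $H=1$ is seen with $X=x$. On this event, the posterior probability that $p_x=p$ is
\[
\frac{\alpha(1-p)^{N_x}}{1-\alpha+\alpha(1-p)^{N_x}} .
\]
If $N_x\le1/(2p)$, this lies in $[\alpha/2,\alpha]$, and so $\Var(p_x\mid\cT)\ge\alpha p^2/4$. Otherwise $N_x>1/(2p)$. It follows that
\[
\E\Big[\frac{V_0c_hN_x}B+\frac{B\,\Var(p_x\mid\cT)}{16m^2}\Big]\ge\frac12\min\Big(\frac{V_0c_h}{2pB},\frac{B\alpha p^2}{64m^2}\Big)=\frac{\beta\alpha^{1/3}}m\Big(\frac mB\Big)^{1/3}.
\]
Sum over $x$, and combine with \eqref{eq:oracle}, \eqref{eq:bayes} and \eqref{eq:first}. By the choice of $\alpha$,
\[
\E\big[B\cdot\Error_P(A)-V(P)\big]\ge\frac{\beta\alpha^{1/3}}2\Big(\frac mB\Big)^{1/3}-O(B^{-1/2}).
\]
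Since $m\ge1$, the first term dominates once $B_0$ is large enough. The supremum over $P$ is at least this average. \qed

\end{document}
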